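# Which Nonlinearities Make 3D Steerable CNNs Universal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equivariant nonlinearities make 3D Steerable CNNs universal approximators. For an arbitrary set of continuous nonlinearities, used alongside an ordinary scalar activation, we give four elementary conditions that are together necessary and sufficient for approximating every continuous SE(3)-equivariant operator on generic inputs. If they hold, seven nonlinear layers suffice. If one fails, no depth, width or feature order helps. For the gated nonlinearity we also compute the closure of the network class exactly, on all bounded inputs. Gated networks are affine on three kinds of fields, among them all divergence-free vector fields, and they approximate every continuous equivariant operator that shares this property.

## 1 Introduction

Equivariant networks are now a common tool for learning from densities, flows and other fields in three dimensions. Equivariance is meant to remove the models that violate a known symmetry and to keep all the others. Whether an architecture does keep all the others depends on its linear layers and on its nonlinearities.

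The linear layers are understood. Weiler, Geiger, Welling, Boomsma and Cohen [1] described them as convolutions with steerable kernels and found a complete kernel basis. For the nonlinearity they tried norms, tensor products and gates, and chose the gate on empirical grounds. They left the choice of feature types open.

In this paper, we settle both choices as far as approximation on generic inputs is concerned. Theorem 7 applies to any collection of continuous equivariant nonlinearities. It says that the networks are universal exactly when the nonlinearities

- read the highest order present in the input,
- write the highest order present in the output,
- remain nonlinear without help from lower orders, if the data supplies none, and
- break mirror symmetry, if the input is scalar.

Each condition can be checked from the formula for the nonlinearity.

The gate fails the third condition. As a result, *a gated 3D Steerable CNN of any size is an affine function of a divergence-free input*, such as an incompressible flow or a magnetic field. Theorem 11 finds all obstructions for gates, with no genericity assumption. There are exactly two others, which for fluids are stratified shear flows and columnar vortices.

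Our main tool is helicity, the angular frequency of a plane wave about its direction of travel. Linear layers conserve it. We show that every nonzero bilinear interaction converts between all the helicities that its types allow.

## 2 Related Work

Leshno, Lin, Pinkus and Schocken [2] proved that networks with one hidden layer and a continuous scalar activation are dense in $C(\mathbb R^n)$, for locally uniform convergence, if and only if the activation is not a polynomial. We use this theorem, and our criterion is its counterpart for steerable CNNs.

Earlier universality theorems for rotation equivariant networks concern particular constructions. Yarotsky [3] treats planar signals using multiplication layers. Dym and Maron [4] treat point clouds using tensor products of unbounded order, and Villar et al. [5] use inner products. Dym, Amir, Dang and Morris [6] show that order one suffices for invariant functions of point clouds. For finite groups, Pacini et al. [7] prove universality up to separation. The characterization in [8] decides which coordinatewise activations are equivariant. We are not aware of an earlier necessary and sufficient condition for universality of steerable CNNs.

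The closest negative result is that of Finzi, Welling and Wilson [9, App. D], who show that gates and norm nonlinearities can fail in equivariant multilayer perceptrons. There the linear layers cannot produce a scalar from a vector. A steerable convolution can, so their argument does not decide the convolutional case.

We borrow several ideas. Equivariant differential operators were studied as layers in [10]. Resolving a quadratic term into triads of helical waves is standard in turbulence [11]. Lemma 6 uses a continuous form of the color refinement argument for graph networks [12], and recovers a metric from an algebra closed under the Laplacian, as in [13]. We also use equivariant frames [14] and the Stone–Weierstrass argument for modules [15].

## 3 Fields, networks and helicity

### 3.1 Networks

Let $V_l$ be the real irreducible representation of SO(3) of order $l$. A *type* $V$ is a finite direct sum of these, and its *order* is the largest $l$ that occurs. We write $V_{\ge l}$ for the sum of its components of order at least $l$. Invariant inner products are extended complex-bilinearly.

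A rigid motion $g$ with rotation part $r$ acts on a field $f:\mathbb R^3\to V$ by $(gf)(x)=r f(g^{-1}x)$. A *linear layer* is a map
$$Lf(x)=Tf(x)+\int\kappa(y-x)f(y)\,dy,\qquad \kappa(rx)=r\kappa(x)r^{-1},$$
where $T$ is an equivariant matrix and $\kappa$ is continuous with compact support. Compositions of linear layers are linear layers.

A *nonlinearity* is a continuous SO(3)-equivariant map $\sigma:V\to V'$ between types. We fix a set $\Sigma$ of nonlinearities that contains a non-polynomial scalar activation, such as ReLU. A nonlinear layer applies, at each point, a direct sum of members of $\Sigma$ and identity maps.

A *network* alternates linear and nonlinear layers, starting and ending with a linear one, and may add constant biases to scalar fields. Its *depth* is the number of nonlinear layers. Widths, hidden types and kernel sizes are arbitrary. A network is *scalar* if its output type is $V_0$, and *smooth* if it ends by convolving with a radial test function.

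### 3.2 Helicity

For $k\ne0$, let $V^h(k)\subset V^{\mathbb C}$ be the subspace on which rotation by $\theta$ about $k$ acts as $e^{ih\theta}$. A wave $\xi e^{ik\cdot x}$ with $\xi\in V^h(k)$ has *helicity* $h$. The space $V_l^h(k)$ is a line for $|h|\le l$ and is zero otherwise. We have $V^h(-k)=V^{-h}(k)$, and the inner product pairs $V^h(k)$ only with $V^{-h}(k)$.

Let $Y^l:\mathbb R^3\to V_l$ be the solid harmonic of degree $l$, so that $Y^l(k)$ spans $V_l^0(k)$. The operator $Y^l(\nabla)$ maps scalars to fields of order $l$, and $\operatorname{div}_l u=\langle Y^l(\nabla),u\rangle$ maps back. A linear layer or equivariant differential operator $D$ acts on waves through its symbol: $D(\xi e^{ik\cdot x})=\hat D(k)\xi e^{ik\cdot x}$.

**Lemma 1.** *Symbols preserve helicity. For each $k\neq0$, every helicity-preserving map $V^{\mathbb C}\to V'^{\mathbb C}$ is a complex combination of symbols of equivariant differential operators.*

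*Proof.* Equivariance gives $\hat D(rk)=r\hat D(k)r^{-1}$, which implies the first claim. For the second, decompose $\operatorname{Hom}(V,V')$ into irreducibles $V_J$, as in [1]. The vectors $Y^J(k)$ span the maps that commute with rotations about $k$. The operator $Y^J(\nabla)$ has symbol $i^JY^J(k)$. ∎

Let $J_1,J_2,J_3$ be the infinitesimal rotations of $V$, and let $\operatorname{rot}=\sum_i J_i\partial_i$. Its symbol on helicity $h$ is $-h|k|$. Hence
$$E_m=\prod_{h=0}^{m-1}(\operatorname{rot}^2+h^2\Delta)$$
acts on each helicity by a real scalar, which vanishes exactly when $|h|<m$. It commutes with linear layers. We set $E_0=\mathrm{id}$.

**Lemma 2.** *Let $u$ be a distribution on $\mathbb R^3$ and $O$ a nonempty open set. If $\phi*u$ vanishes on $O$ for all radial test functions $\phi$, then $u=0$.*

*Proof.* Assume $0\in O$. Then $u$ annihilates the span of all derivatives of radial test functions. For each $\phi$ there is a radial test function $\tilde\phi$ with $\nabla\tilde\phi=x\phi$, so $x_ip\phi=\partial_i(p\tilde\phi)-(\partial_ip)\tilde\phi$. By induction on the degree, the span contains $p\phi$ for every polynomial $p$. These functions are dense among test functions. ∎

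### 3.3 Features

Let $Z$ be a set of continuous inputs that is supported in a common ball and compact in the supremum norm. Let $O\subset\mathbb R^3$ be open. A *feature of depth $d$* on $Z\times O$ is a locally uniform limit of maps $(f,x)\mapsto Nf(x)$, where $N$ has depth at most $d$. A complex field is a feature if its real and imaginary parts are.

Features of a given type and depth form a closed linear space. Applying a member of $\Sigma$ adds one to the depth. By [2], so does applying any continuous function to finitely many scalar features. An equivariant differential operator $D$ may be applied to a smooth feature at no cost in depth. Indeed, for a radial mollifier $\phi_\delta$ the map $u\mapsto D(\phi_\delta*u)$ is a linear layer, and its output tends to $Du$.

For a nonlinearity $\sigma$ and a test function $\psi$ on $V$, put
$$\sigma_\psi(v)=\int\sigma(v+c)\psi(c)\,dc,\qquad B_\psi=\text{the Hessian of }\sigma_\psi\text{ at }0 .$$
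Thus $B_\psi:V\times V\to V'$ is the distributional Hessian of $\sigma$ tested against $\psi$. With $r\psi=\psi\circ r^{-1}$, it satisfies
$$B_{r\psi}(ru,rv)=rB_\psi(u,v).\tag{1}$$

Suppose that $\sigma\in\Sigma$, and that $u$, $v$ and all constant fields are features of depth $d$. Riemann sums show that $\sigma_\psi(su+tv)$ is a feature of depth $d+1$. Taking a mixed difference quotient in $s$ and $t$, we find that
$$B_\psi(u,v)\text{ is a feature of depth }d+1.\tag{2}$$

## 4 A criterion for universality

Fix nonzero input and output types $U$ and $W$, of orders $a$ and $b$, and an integer $0\le m\le a$. Let $\mathcal F^m$ be the Banach space of continuous $U$-fields, supported in the closed unit ball, whose Fourier transform has no helicity $|h|<m$. It contains $E_m\varphi$ for every test field $\varphi$ in the ball. The space $\mathcal F^0$ is unconstrained. For vector fields, $\mathcal F^1$ consists of the divergence-free ones. For $U=V_2$, the space $\mathcal F^2$ consists of the transverse traceless tensors.

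A *target* is an SE(3)-equivariant map $\Phi$ from the rigid motions of fields in $\mathcal F^m$ to $C(\mathbb R^3,W)$ that is continuous on $\mathcal F^m$. Outputs carry the topology of locally uniform convergence.

We call $\Sigma$ *generically universal* if there is a nonzero continuous polynomial $P$ on $\mathcal F^m$ with the following property. For every target $\Phi$ and all compact sets $Z\subset\{P\ne0\}$ and $X\subset\mathbb R^3$, networks approximate $\Phi f(x)$ uniformly on $Z\times X$. The excluded set $\{P=0\}$ is closed, nowhere dense and independent of the target.

Let $\Pi$ act as $(-1)^l$ on components of order $l$. We say that $\sigma:V\to V'$

- *reads order $l$* if there is no linear $T$ with $\sigma(v+w)=\sigma(v)+Tw$ for all $v\in V$ and $w\in V_{\ge l}$;
- *writes order $l$* if its component in $V'_{\ge l}$ is not affine;
- *mixes order $l$* if, for some rotation invariant $c\in V$, the map $w\mapsto\sigma(c+w)$ is not affine on $V_{\ge l}$;
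- is *chiral* if it writes order 1 or its scalar component is not invariant under $\Pi$.

The first three properties pass from $l$ to smaller orders. Reading order $l$ means that some $B_\psi$ is nonzero on $V_{\ge l}\times V$. Writing order $l$ means that some $B_\psi$ has a nonzero component in $V'_{\ge l}$.

We will show that generic universality is equivalent to the following conditions. They may be met by different members of $\Sigma$.

> **(R)** Some $\sigma\in\Sigma$ reads order $a$.
>
> **(W)** Some $\sigma\in\Sigma$ writes order $b$.
>
> **(M)** Some $\sigma\in\Sigma$ mixes order $m$.
>
> **(C)** If $a=0$, some $\sigma\in\Sigma$ is chiral.

Sec. 4.1 proves a lemma on interacting waves. We use it to write the output (Sec. 4.2), to create scalar coordinates (Sec. 4.3) and to read the input (Sec. 4.4).

### 4.1 Interactions of three waves

**Lemma 3.** *Let $\mathcal T$ be a nonzero trilinear form on $V_{l_1}^{\mathbb C}\times V_{l_2}^{\mathbb C}\times V_{l_3}^{\mathbb C}$, not necessarily invariant. Let $|h_i|\le l_i$, with the $h_i$ not all zero. Then there are nonzero $k_i$ with $k_1+k_2+k_3=0$ such that $\mathcal T$ is nonzero on $V_{l_1}^{h_1}(k_1)\times V_{l_2}^{h_2}(k_2)\times V_{l_3}^{h_3}(k_3)$.*

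*Proof.* Suppose not, and order the factors so that $h_1\ne0$. Fix a unit vector $n$, and let $S_i(n)$ be the span of the lines $V_{l_i}^{h_i}(k)$ with $k\perp n$.

Rotate three such helicity vectors independently about $n$. The value of $\mathcal T$ is a trigonometric polynomial in the three angles. It vanishes on the open set where positive multiples of the three directions sum to zero, so it vanishes identically. Thus $\mathcal T$ annihilates the rotation invariant space
$$\mathcal S=\sum_n S_1(n)\otimes S_2(n)\otimes S_3(n).$$
We show that $\mathcal S$ is the whole tensor product.

Fix $n$ again. Identify $V_l^{\mathbb C}$ with $\mathbb C[t]/(t^{2l+1})$, so that the monomials are the weight vectors about $n$ and the lowering operator is multiplication by $t$. Let $\sum c_dt^d$ span $V_l^h(k)$ for some $k\perp n$. Its rotations about $n$ span exactly the monomials with $c_d\ne0$.

The infinitesimal rotation about $k$ is a combination of the raising and lowering operators with nonzero coefficients. Therefore
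$$ih\,c_d=p_dc_{d-1}+q_dc_{d+1}\quad(0\le d\le 2l),\qquad c_{-1}=c_{2l+1}=0,$$
with all $p_d,q_d$ nonzero. It follows that $c_0\ne0$ and $c_{2l}\neq0$, that no two consecutive coefficients vanish, and that $c_1\ne0$ if $h\ne0$.

Let $I_i$ be the set of exponents occurring in $S_i=S_i(n)$, and put $\mu=2\min(l_1,l_2)$. For $1\le d\le\mu$,
$$|I_1\cap[0,d]|+|I_2\cap[0,d]|\ \ge\ 2+\Big\lfloor\frac{d-1}2\Big\rfloor+1+\Big\lfloor\frac d2\Big\rfloor=d+2 .$$
So $I_1$ meets $d-I_2$. As $0\in I_1\cap I_2$, the sumset $I_1+I_2$ contains $0,\dots,\mu$.

On $R=V_{l_1}^{\mathbb C}\otimes V_{l_2}^{\mathbb C}$, lowering is multiplication by $t_1+t_2$, and $R/(t_1+t_2)R\cong\mathbb C[t]/(t^{\mu+1})$. We have just shown that $S_1\otimes S_2$ maps onto this quotient. Since $t_1+t_2$ is nilpotent,
$$R=\sum_{p\ge0}(t_1+t_2)^p(S_1\otimes S_2).$$

Finally, $\mathcal S$ is stable under lowering and contains $S_1\otimes S_2\otimes t_3^{2l_3}$. Lowering kills the last factor, so $\mathcal S$ contains $R\otimes t_3^{2l_3}$. Rotating, we see that $\mathcal S=R\otimes V_{l_3}^{\mathbb C}$. Hence $\mathcal T=0$, a contradiction. ∎

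The case $h_1=h_2=h_3=0$ has to be excluded, because $\operatorname{div}(\nabla s\times\nabla t)=0$.

We apply the lemma to $\langle B_\psi(\cdot,\cdot),\cdot\rangle$ on irreducible summands. By (1) we may rotate $\psi$ together with the triangle, and we may also rescale the triangle. So *any one of the three wave vectors can be prescribed*.

### 4.2 Writing the output

**Lemma 4.** *Suppose that every continuous scalar function on $Z\times O$ is a feature of depth $d$, and that some $\sigma\in\Sigma$ writes order $b$. Then every continuous map from $Z\times O$ to a type $W$ of order at most $b$ is a feature of depth $d+1$.*

*Proof.* Let $\lambda\in C(Z)$. Applying $Y^l(\nabla)$ to $\lambda(f)e^{ik\cdot x}$ shows that $\lambda(f)\eta e^{ik\cdot x}$ is a feature of depth $d$ whenever $\eta$ has helicity zero. Let $k\to0$ along a ray. Since the values of $Y^l$ span $V_l$, all constant fields are features of depth $d$.

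Choose $B_\psi$ with a nonzero component $V_{l_1}\times V_{l_2}\to V_j$, where $j\ge b$. Let $k\ne0$ and $0<|h|\le b$. Lemma 3, with helicities $(0,0,h)$ and $k_3=-k$, gives helicity zero waves $\eta_ie^{ik_i\cdot x}$ with $k_1+k_2=k$. After rotating $\psi$, the vector $B_\psi(\eta_1,\eta_2)$ has a nonzero part in $V_j^h(k)$.

By (2), $\lambda(f)B_\psi(\eta_1,\eta_2)e^{ik\cdot x}$ is a feature of depth $d+1$. By Lemma 1, so is $\lambda(f)\xi e^{ik\cdot x}$ for every $\xi\in W^h(k)$. We now have these features for all helicities in $W$, and their span is dense by Stone–Weierstrass. ∎

### 4.3 Generic inputs

**Lemma 5.** *Assume (M). There is a nonzero continuous polynomial $P_1$ on $\mathcal F^m$ with the following property. If $P_1(f)\ne0$, there is a smooth network $\Psi$ with three scalar outputs such that $\Psi f$ has invertible Jacobian at $0$. Its depth is at most one, and is zero if $m=0$.*

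*Proof.* Let $A$ be a type and $n\ge1$, both to be chosen below. Let $\mathcal J$ be the span of the $n$-jets at $0$ of the waves
$$\operatorname{Re}(\xi e^{ik\cdot x}),\qquad k\neq 0,\quad \xi\in A^h(k),\quad m\le|h|\le a .$$
If $L$ is a smooth linear layer with output type $A$ and $f\in\mathcal F^m$, then the jet of $Lf$ lies in $\mathcal J$ by Fourier inversion.

Choose waves $w_i$ of this form, each in an irreducible summand of $A$, whose jets are a basis of $\mathcal J$. After a small rescaling the lengths $|k_i|$ are distinct. By Lemma 1, $w_i=D_iz_i$ for a real equivariant differential operator $D_i$ and a $U$-valued wave $z_i$ with the same wave vector and helicity. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to one near $0$. Put
$$f^0=E_m\Big(\chi\sum_iz_i\Big)\in\mathcal F^m,\qquad L_if=D_i\prod_{i'\ne i}(\Delta+|k_{i'}|^2)(\phi_\delta*f).$$
For small $\delta$, the field $L_if^0$ is a nonzero multiple of $w_i$ near $0$. Let $P_1(f)$ be the determinant of the jets of the $L_if$ in $\mathcal J$. Then $P_1(f^0)\ne0$.

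Now fix $f$ with $P_1(f)\ne0$. Each $\iota\in\mathcal J$ is the jet of a unique linear combination $u_\iota$ of the $L_if$. If $m=0$, take $A=V_0$ and $n=1$. Then $\mathcal J$ contains all 1-jets, and we are done.

Let $m\ge1$. Take $\sigma$ and $c$ as in (M), and let $A=V_{\ge m}$. Let $\tau:A\to V_j$ be a non-affine irreducible component of $w\mapsto\sigma(c+w)$. It is equivariant, since $c$ is invariant. Take $n=j+1$.

Letting $k\to0$ shows that $\mathcal J$ contains all constant jets $w\in A$, because every summand of $A$ has vectors of helicity $m$. So $u_w(x)=\Lambda(x)w$ with $\Lambda(x)=I+O(|x|^{n+1})$. For a test function $\psi$ on $A$, the field
$$\int\tau\big(u_\iota(x)+\Lambda(x)w\big)\psi(w)\,dw=\frac1{|\det\Lambda(x)|}\int\tau(y)\,\psi\big(\Lambda(x)^{-1}(y-u_\iota(x))\big)\,dy$$
is a feature of depth one on $\{f\}\times O$, where $O$ is a small ball about $0$. The right side shows that it is smooth there, and that it has the same $n$-jet at $0$ as $\tau_\psi\circ u_\iota$.

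Let $\Gamma\subset\mathbb R^3$ be the space of gradients $\nabla Nf(0)$ of smooth scalar networks of depth at most one. By mollification it contains the gradient at $0$ of every smooth scalar feature of depth one. Hence
$$\nabla\operatorname{div}_j(\tau_\psi\circ u_\iota)(0)\in\Gamma\qquad\text{for all }\iota\in\mathcal J .$$
The left side is a smooth function of the jet $\iota$. Differentiate it twice at $\iota=0$, complexify, and insert the jets of two waves $\xi_ie^{ik_i\cdot x}$ of helicity $m$. With $k=k_1+k_2$, and $B_\psi$ now formed from $\tau$, we obtain
$$\langle B_\psi(\xi_1,\xi_2),Y^j(k)\rangle\,k\in\Gamma^{\mathbb C}.$$
Some $B_\psi$ is nonzero because $\tau$ is not affine. By Lemma 3 with helicities $(m,m,0)$, the coefficient can be made nonzero for any prescribed $k\ne0$. So $\Gamma=\mathbb R^3$. ∎

We need two more polynomials. The first is the $4\times4$ determinant
$$Q(f)=\det\Big[\int|f(x)|^{2p}\,(1,x_1,x_2,x_3)\,dx\Big]_{p=1}^4 .$$
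It is invariant under rigid motions and changes sign under $x\mapsto-x$.

To see that $Q$ is nonzero on $\mathcal F^m$, place four shrunken copies of a nonzero field in $\mathcal F^m$, with amplitudes $i=1,\dots,4$, at affinely independent points $y_i$ of the open unit ball. As the copies shrink, the matrix tends, after scaling its rows, to the product of the invertible matrices $[i^{2p}]$ and $[(1,y_i)]$.

If $Q(f)\ne0$, the centroids $c_p$ of $|f|^{2p}$ are affinely independent. Define a rigid motion $\gamma(f)$ by placing the origin at $c_1$, orthonormalizing $c_2-c_1$ and $c_3-c_1$, and completing them to a positive basis. Then $\gamma$ is continuous and $\gamma(gf)=g\gamma(f)$. In particular, only the identity motion fixes $f$.

For the second polynomial, put $P_2=1$ if $a=0$, and $P_2(f)=\|\operatorname{rot}(\phi_\delta*f)\|_2^2$ otherwise. In the latter case $P_2(f)\ne0$ says that $f$ contains a nonzero helicity, which holds for every nonzero $f\in\mathcal F^a$. We set $P=P_1P_2Q$.

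### 4.4 Reading the input

**Lemma 6.** *Assume (R), (M) and (C). Let $f,f'$ be rigid motions of fields with $P\ne0$. Suppose that $Nf(x_0)=Nf'(x_0')$ for all scalar networks of depth at most five. Then $f'=gf$ and $x_0'=gx_0$ for a rigid motion $g$.*

*Proof.* Write $x\sim_dx'$ if $Nf(x)=Nf'(x')$ for all scalar networks of depth at most $d$.

*Step 1: if $x\sim_{d+1}x'$, every $y$ has a partner $y'$ with $y\sim_dy'$ and $|y'-x'|=|y-x|$.*

Suppose not. By compactness of the sphere, there is a finite tuple $N$ of scalar networks of depth $d$ such that $Nf(y)$ lies outside the image under $Nf'$ of a thin closed shell of radius $|y-x|$ about $x'$. Choose a continuous $\vartheta\ge0$ that vanishes on this image and is positive at $Nf(y)$. Choose a radial test function $\phi\ge0$, supported on the radii of the shell and positive at $y-x$. Then $\phi*\vartheta(N)$ is a feature of depth $d+1$. It is positive at $(f,x)$ and zero at $(f',x')$, a contradiction.

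*Step 2: partners are given by an isometry.*

Take $\Psi$ from Lemma 5. By equivariance, $\Psi f$ has invertible Jacobian on a nonempty open set. Let $x$ lie in this set, and choose $x'$ with $x\sim_4x'$ and $|x'-x_0'|=|x-x_0|$. The Gram entries
$$\nabla\Psi_i\cdot\nabla\Psi_j=\tfrac12\big(\Delta(\Psi_i\Psi_j)-\Psi_i\Delta\Psi_j-\Psi_j\Delta\Psi_i\big)$$
are features of depth two. So $\Psi f'$ has invertible Jacobian at $x'$.

For $y$ in a small ball $O$ about $x$, Step 1 gives a partner $y'$ near $x'$ with $y\sim_3y'$. It must equal $g(y)$, where $g=(\Psi f')^{-1}\circ\Psi f$. Equality of the Gram matrices at $y$ and $g(y)$ says that $g$ has orthogonal Jacobian. Thus $g$ is the restriction of a Euclidean isometry. We shrink $O$ so that $\Psi f$ is injective on its closure.

Move $f$ and $f'$ rigidly so that $x=x'=0$ and $g(y)=\epsilon y$ with $\epsilon=\pm1$. We will show that $\epsilon=1$ and $f=f'$.

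*Step 3: comparing nonzero helicities.*

Write features on $\{f,f'\}\times O$ as pairs $(u,u')$. By Step 2,
$$u(y)=u'(\epsilon y)\quad\text{for all scalar features of depth three.}\tag{3}$$
Conversely, for every continuous $s$ on $\mathbb R^3$, the pair $(s(y),s(\epsilon y))$ is a continuous function of $\Psi$. So it is a feature of depth two, and of depth one if $m=0$.

Let $\Pi_\epsilon$ act as $\epsilon^l$ on order $l$. As in Lemma 4, we obtain at the same depth the pairs
$$(\eta e^{iq\cdot y},\ \Pi_\epsilon\eta\, e^{i\epsilon q\cdot y}),\qquad \eta\in V^0(q),$$
and the constant pairs $(c,\Pi_\epsilon c)$. Put $B_\psi'=B_{\psi\circ\Pi_\epsilon}$. The proof of (2) shows that $(B_\psi(u,v),B'_\psi(u',v'))$ has depth three whenever $(u,u')$ and $(v,v')$ have depth two.

Suppose $\sigma\in\Sigma$ reads order $l\ge1$. Then some $B_\psi$ has a nonzero component $V_{l_1}\times V_{l_2}\to V_j$ with $l_1\ge l$, and we restrict to these summands. Let $N$ be a network of depth at most two with output type $V_l$, and put $w=Nf$ and $w'=Nf'$. These fields have compact support, because $N0=0$ by equivariance and the kernels have compact support.

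Let $D$ be a complex combination of equivariant differential operators from $V_l$ to $V_{l_1}$, and let $\phi$ be a radial test function. Take $(u,u')=(D(\phi*w),D(\phi*w'))$, and take for $(v,v')$ the pair of waves above. Apply $\operatorname{div}_j$ and use (3).

After division by $e^{iq\cdot y}$, the difference of the two sides is the convolution of $\phi$ with a compactly supported distribution that does not depend on $\phi$. By Lemma 2 this distribution vanishes. Its Fourier transform gives, for all $k,q,\eta,\psi$,
$$\big\langle B_\psi(\hat D(k)\hat w(k),\eta),Y^j(k+q)\big\rangle=\big\langle B'_\psi(\hat D(\epsilon k)\hat w'(\epsilon k),\Pi_\epsilon\eta),Y^j(\epsilon k+\epsilon q)\big\rangle.\tag{4}$$

Fix $k\ne0$ and $0<|h|\le l$. By Lemma 1, choose $D$ so that $\hat D(k)$ maps $V_l^h(k)$ onto $V_{l_1}^h(k)$ and kills the other helicities. By Lemma 3 with helicities $(h,0,0)$, choose $\psi,q,\eta$ so that the left side of (4) is a nonzero multiple of the helicity $h$ coordinate of $\hat w(k)$.

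If $\epsilon=1$, this coordinate is the same for $w$ and $w'$.

If $\epsilon=-1$, the range of $\hat D(-k)$ is $V_{l_1}^{-h}(k)$. Rotate $\psi,q,\eta$ by $\theta$ about $k$. By (1), the left side of (4) is multiplied by $e^{-ih\theta}$ and the right side by $e^{ih\theta}$. So both vanish, and $w$ has only helicity zero.

*Step 4: the case $\epsilon=-1$ is impossible.*

If $a\ge1$, then by (R) Step 3 applies to every nonscalar component of $f$. This contradicts $P_2\ne0$.

Let $a=0$, so that $m=0$, and let $\sigma$ be chiral. Suppose first that it writes order 1. Then it also reads order 1. Otherwise $\sigma(c+w)=\sigma(c)+Tw$ for invariant $c$ and $w\in V_{\ge1}$, and since $\sigma(c)$ is invariant, the nonscalar part of $\sigma$ would be linear. By Step 3, every vector output of depth two at $f$ is curl-free. This property passes to limits, which contradicts Lemma 4 on $\{f\}\times O$ with $d=1$.

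Otherwise the scalar component $\sigma_0$ satisfies $\sigma_0(c)\ne\sigma_0(\Pi c)$ for some $c$. The feature $(\sigma_0(c),\sigma_0(\Pi c))$ then contradicts (3).

*Step 5: conclusion.*

We have $\epsilon=1$. By (R) and Step 3, the fields $f$ and $f'$ agree in all nonzero helicities. Applying (3) and Lemma 2 to $\phi*\operatorname{div}_l$ of each component shows that they agree in helicity zero as well.

Undo the normalization. For every $x$ in an open set, we have found a rigid motion $g$ with $f'=gf$ and $|gx-x_0'|=|x-x_0|$. Only the identity fixes $f$, so $g$ does not depend on $x$. Thus $g^{-1}x_0'$ and $x_0$ have equal distances to all points of an open set, and they coincide. ∎

### 4.5 The criterion

**Theorem 7.** *The set $\Sigma$ is generically universal if and only if it satisfies (R), (W), (M) and (C). In that case networks of depth seven suffice.*

*Proof.* Assume the four conditions, and let $Z\subset\{P\ne0\}$ be compact. The set $Z_0=\{\gamma(f)^{-1}f:f\in Z\}$ is a compact quotient of $Z$, so every target is continuous on it. By equivariance, it is enough to approximate the target locally uniformly on $Z_0\times\mathbb R^3$.

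If $f$ and $gf$ both lie in $Z_0$, then $g$ is the identity. So by Lemma 6, scalar networks of depth five separate the points of $Z_0\times\mathbb R^3$. By Stone–Weierstrass, every continuous scalar function there is a feature of depth six. Lemma 4 gives the target at depth seven.

Conversely, suppose that $\Sigma$ is generically universal with respect to some polynomial $P$. Take $0\ne v\in\mathcal F^a$ and $f\in\mathcal F^m$ with $P(f)Q(f)\ne0$. For small $t>0$, the inputs $f_i=f+itv$, $i=0,1,2$, have $PQ\ne0$ and distinct $L^2$ norms.

For a continuous function $\vartheta$ and a bounded continuous $W$-field $\varphi$, the formula
$$\Phi f=\vartheta(\|f\|_2)\,Q(f)\,\gamma(f)\varphi,$$
extended by zero where $Q=0$, defines a target. Hence $\Phi f_0-2\Phi f_1+\Phi f_2$ can be any test field, in particular one that $E_b$ does not annihilate. We show that if (R), (W) or (M) fails, every network satisfies
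$$E_b(Nf_0-2Nf_1+Nf_2)=0\tag{5}$$
in the sense of distributions. This identity passes to locally uniform limits, which gives a contradiction. Each case is an induction over the layers. The linear maps $T$ that arise are equivariant because the nonlinearities are.

- *If (R) fails*, each hidden field at the input $f+tv$ has the form $u+tLv$ for a linear layer $L$. Indeed, $Lv$ has no helicity $|h|<a$, so its values lie in orders at least $a$. Thus $\sigma(u+tLv)=\sigma(u)+tTLv$.
- *If (M) fails*, each hidden field has the form $c+Lf$ on $\mathcal F^m$, with $c$ an invariant constant. Indeed, $Lf$ has values in orders at least $m$, so $\sigma(c+Lf)=\sigma(c)+TLf$.
- *If (W) fails*, then $b\ge1$, and each hidden field has the form $Lf+L'z(f)$, where $z(f)$ has order less than $b$. So $E_bNf=E_bLf$.

In each case (5) follows.

Finally, suppose that (C) fails. Then $a=0$, and each $\sigma$ has a linear nonscalar part and a $\Pi$-invariant scalar part. Put $\check f(x)=f(-x)$. A steerable kernel from scalars to $V_l$ is a radial multiple of $Y^l$, so it has parity $(-1)^l$. By induction, each hidden field is a linear layer applied to scalar fields whose dependence on $f$ commutes with $f\mapsto\check f$. Hence $N\check f(0)=\Pi Nf(0)$. The target $\max(Q(f),0)\,\gamma(f)\varphi$, with $\varphi$ a nonzero constant, violates this whenever $P(f)P(\check f)Q(f)\ne0$. ∎

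### 4.6 Examples

Suppose that scalars receive a ReLU, and that one further nonlinearity is applied to the orders $1,\dots,n$. Write $\operatorname{sig}$ for the sigmoid.

| Further nonlinearity | Generically universal exactly when |
|---|---|
| none | never |
| gate, $\operatorname{sig}(s)\,v$ | $a\le n$, $b\le n$ and $m=0$ |
| norm nonlinearity, $\operatorname{ReLU}(\lVert v\rVert-\beta)\,v/\lVert v\rVert$ with $\beta>0$ | $a\le n$ and $b\le n$ |
| tensor product, $u\otimes v$ | $a\le n$ and $b\le 2n$ |
| length, $\lVert v\rVert$ | $1\le a\le n$ and $b=0$ |

The sufficiency proof uses no order beyond the largest one in $U$, $W$ and the nonlinearities. So the least maximal feature order that gives generic universality is $\max(1,a,b)$, both for norm nonlinearities and for gates on unconstrained data.

## 5 The exact closure of gated networks

We now let $\Sigma$ consist of ReLU and the gates of all orders, which is the architecture of [1]. We drop both genericity and compact support, so that symmetric and periodic inputs are included.

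Let $\mathcal B$ be the space of bounded continuous $U$-fields. In this section, a subset of $\mathcal B$ is called *compact* if it is uniformly bounded and compact for locally uniform convergence.

### 5.1 Three blind families

For fields of any type, we define three groups and three spaces of bounded continuous fields.

1. $G_1=\mathrm{SE}(3)$. The space $\mathcal N_1$ consists of the *transverse* fields, those annihilated by every linear layer with scalar output.
2. $G_2$ is generated by the horizontal translations and the rotations about $e_3$. The space $\mathcal N_2$ consists of the fields that depend only on $x_3$ and whose values have no part in $V^0(e_3)$.
3. $G_3$ consists of the rigid motions that preserve the $x_3$-axis. The space $\mathcal N_3$ consists of the fields that change sign under every half-turn about a horizontal line meeting this axis.

A *blind family* is a set $g(f_0+\mathcal N_i)$, where $g$ is a rigid motion and $f_0\in\mathcal B$ is $G_i$-invariant.

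A steerable kernel from vectors to scalars is the gradient of a compactly supported radial function. So a vector field is transverse exactly when it is divergence-free. For an input consisting of a density $\varrho$ and a velocity $v$, the families are as follows, with $(r,\theta,z)$ denoting cylindrical coordinates.

| Family | Held fixed | Free to vary |
|---|---|---|
| incompressible flow | constant $\varrho$ | $v$ with $\operatorname{div}v=0$ |
| stratified shear | $\varrho(z),\ v_3(z)$ | $v_1(z),\ v_2(z)$ |
| columnar vortex | $\varrho(r),\ v_r(r)$ | $v_\theta(r),\ v_z(r)$ |

**Lemma 8.** *Every gated network is affine on every blind family.*

*Proof.* By equivariance we may take $g$ to be the identity. Each $\mathcal N_i$ is preserved by linear layers and by multiplication with bounded continuous $G_i$-invariant scalars. It contains no nonzero scalar field. For $\mathcal N_3$, this holds because every point is fixed by one of the half-turns.

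By induction, each hidden field at the input $f_0+v$, with $v\in\mathcal N_i$, is a fixed $G_i$-invariant field plus an element of $\mathcal N_i$ that is linear in $v$. Indeed, the scalar fields are then independent of $v$, and so are all ReLU outputs and all gate values. ∎

For instance, let a divergence-free velocity $f$ be drawn from a law that is symmetric under $f\mapsto-f$. Let the target be even in $f$, as pressure and Reynolds stress are. Then $Nf=c+Lf$, and when second moments exist,
$$\mathbb E|\Phi f(x)-Nf(x)|^2=\mathbb E|\Phi f(x)-c|^2+\mathbb E|Lf(x)|^2 .$$
So no gated network improves on a constant prediction.

### 5.2 What the gates see

Let $M$ be the linear space of real functions on $\mathcal B$ that are, on each compact set, uniform limits of functions $f\mapsto\ell(Nf(0))$. Here $N$ is a gated network of any output type, and $\ell$ is any linear functional on that type. Let $\mathcal A$ be the algebra generated by the functions $f\mapsto Nf(x)$, with $N$ scalar and $x\in\mathbb R^3$.

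**Lemma 9.**

*(a) Let $F$ be a rotation equivariant map from a rotation invariant compact set to a type. If its coordinates are uniform limits of elements of $M$, then $F$ is a uniform limit of maps $f\mapsto Nf(0)$.*

*(b) $M$ is invariant under rigid motions. It contains the constants and the integrals of $f$ against compactly supported measures.*

*(c) $\mathcal AM\subset M$.*

*Proof.* (a) Running networks in parallel, we approximate $F$ by $TNf(0)$ for some matrix $T$. Replacing $T$ by $\int r^{-1}Tr\,dr$ makes it equivariant and does not increase the error.

(b) Rotation invariance is clear, and biases give the constants. Let $\phi$ be a radial test function and $\mathcal P_n$ the space of polynomials of degree at most $n$. The map that sends a $V$-field $u$ to
$$x\mapsto\Big(p\mapsto\int\phi(y)p(y)u(x+y)\,dy\Big)$$
is a linear layer with output type $\operatorname{Hom}(\mathcal P_n,V)$. So $M$ contains $\int\phi p\,\ell(Nf)$ for all polynomials $p$. By polynomial approximation and then mollification, it contains the integral of $\ell(Nf)$ against any compactly supported measure. Point masses give translation invariance.

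(c) As $\delta\to0$, we have $4\delta^{-1}(\operatorname{sig}(\delta s)-\frac12)u\to su$ uniformly on bounded sets. Products of scalars are covered by [2]. So $M$ is stable under multiplication by $Nf(0)$ for scalar $N$. To multiply by $Nf(x)$, translate, multiply and translate back, using (b). ∎

Write $f\approx f'$ if $Nf=Nf'$ on all of $\mathbb R^3$ for every scalar gated network $N$.

**Lemma 10.** *Every $\approx$-class with more than one element lies in a blind family.*

*Proof.* Let $f$ belong to such a class. The set $H=\{g:gf\approx f\}$ is the closed group of all rigid motions that preserve every scalar output $Nf$. Let $H_x$ be the stabilizer of a point $x$. We claim that
$$\int_{H_x}g(f'-f)\,dg=0\qquad\text{for all }x\text{ and all }f'\approx f.\tag{6}$$

We may assume $x=0$. Let $\alpha\in\mathcal A$, and let $\lambda$ evaluate one coordinate of a field at one point. By Lemma 9, the function $u\mapsto\int_{\mathrm{SO}(3)}\alpha(ru)\lambda(ru)\,dr$ lies in $M$. It is rotation invariant, hence a limit of scalar outputs, so it takes the same value at $f$ and $f'$. Since $\alpha(rf)=\alpha(rf')$, we get
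$$\int_{\mathrm{SO}(3)}\alpha(rf)\,\lambda\big(r(f'-f)\big)\,dr=0 .$$
By Stone–Weierstrass, the functions $r\mapsto\alpha(rf)$ are dense in $C(\mathrm{SO}(3)/H_0)$. So the second factor has mean zero on every coset of $H_0$. This proves (6).

Taking $f'\ne f$ shows that every $H_x$ is nontrivial. By the principal orbit theorem for proper actions [16], there is an orbit of $H$ whose stabilizers act trivially on its normal spaces. A nontrivial rotation fixes only a line, so this orbit has dimension two or three.

*Dimension three.* The orbit is open and closed, so all scalar outputs are constant. In particular the scalar part $f_0$ of $f$ is constant, and it is shared by the whole class. Let $f'\approx f$, and let $L$ be a linear layer with scalar output. Then $L(f'-f_0)$ is constant. The blocks of the kernel that act on nonscalar fields have integral zero, so the means of $L(f'-f_0)$ over large balls tend to zero. Hence $f'\in f_0+\mathcal N_1$.

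*Dimension two.* A component $S$ of the orbit is a complete connected surface with constant principal curvatures. It is therefore a plane, a sphere or a circular cylinder [17], and we move it into standard position. The identity component of $H$ is transitive on $S$ and on its parallel surfaces. So scalar outputs depend only on the signed distance to $S$, and $H$ contains $G_2$, $\mathrm{SO}(3)$ or $G_3$, respectively.

For $x\in S$, the group $H_x$ fixes the normal and preserves $S$. For a plane or a sphere, it thus consists of all rotations about the normal line. For a cylinder, it is generated by the half-turn about that line. Let $\mathcal N$ be the space of fields in $\mathcal B$ whose $H_x$-average vanishes for every $x\in S$. By (6), the class lies in $f+\mathcal N$. We now identify $\mathcal N$.

- *Sphere.* If $\mathcal N$ were nonzero, then by Peter–Weyl it would contain an irreducible representation of SO(3). That representation has a nonzero $H_x$-fixed vector, which equals its own average. So $\mathcal N=0$, and this case does not occur.
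- *Cylinder.* Here $\mathcal N=\mathcal N_3$ by definition.
- *Plane.* Let $u\in\mathcal N$. Since $\mathcal N$ is invariant under horizontal translations, we may mollify $u$ horizontally. On any horizontal plane, a coordinate $u_h$ in $U^h(e_3)$ satisfies $\int_0^{2\pi} e^{ih\theta}u_h(p+r_{-\theta}y)\,d\theta=0$ for all $p$ and $y$. The Taylor term of order $|h|$ in $y$ gives $(\partial_1\pm i\partial_2)^{|h|}u_h=0$ for one choice of sign. So $u_0=0$. For $h\neq0$, the bounded function $u_h$ has Fourier transform supported at the origin, so it is constant on the plane. Thus $\mathcal N\subset\mathcal N_2$.

It remains to put $f$ in the required form. Let $g$ be a horizontal translation if $i=2$. If $i=3$, let it be a screw motion about the axis, which is a product of two of the half-turns. Such a $g$ fixes every element of $\mathcal N_i$, and $gf-f\in\mathcal N_i$. So $g^nf-f=n(gf-f)$, and boundedness forces $gf=f$.

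These motions form a normal subgroup of $G_i$, and together with $H_x$ they generate $G_i$. The $H_x$-average $f_0$ of $f$ is therefore $G_i$-invariant. Moreover $f-f_0$ is an average of the fields $f-gf\in\mathcal N_i$ over $g\in H_x$. So the class lies in $f_0+\mathcal N_i$. ∎

### 5.3 The closure

An equivariant operator $\Phi$ is determined by the rotation equivariant map $F(f)=\Phi f(0)$.

**Theorem 11.** *Let $Z\subset\mathcal B$ be compact, convex and rotation invariant. A continuous rotation equivariant map $F:Z\to W$ is a uniform limit of maps $f\mapsto Nf(0)$, with $N$ a gated network, if and only if it is affine on the intersection of $Z$ with every blind family.*

*Proof.* Necessity is Lemma 8. For sufficiency, by Lemma 9(a) it is enough to approximate each coordinate $F_1$ of $F$ by elements of $M$. Fix $\delta>0$.

On the part of $Z$ in any one $\approx$-class, some element of $M$ is within $\delta$ of $F_1$. For a single point, take a constant. Otherwise, by Lemma 10, this part lies in the intersection of $Z$ with a blind family. That is a compact convex set on which $F_1$ is continuous and affine. Such a function is a uniform limit of constants plus continuous linear functionals of the ambient locally convex space [18, Prop. 4.5]. For $C(\mathbb R^3,U)$ these functionals are compactly supported measures, so they lie in $M$ by Lemma 9(b).

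The quotient $Z/{\approx}$ is compact and Hausdorff. Each of these approximants remains within $\delta$ of $F_1$ on an open set of classes. Choose a finite subcover, with approximants $\mu_j\in M$, and a subordinate partition of unity $\chi_j$. Then $|F_1-\sum_j\chi_j\mu_j|<\delta$ on $Z$. By Stone–Weierstrass each $\chi_j$ is a uniform limit of elements of $\mathcal A$, and Lemma 9(c) finishes the proof. ∎

If $Z$ is also translation invariant, such as the set of 1-Lipschitz fields bounded by one, the resulting approximation of $\Phi$ is uniform on all of $\mathbb R^3$. For the compactly supported fields of [1], only one blind family remains.

**Corollary 12.** *Let $\Phi:C_c(\mathbb R^3,U)\to C(\mathbb R^3,W)$ be equivariant and continuous on the fields supported in each ball. Consider approximation on compact sets of inputs with common bounded support, locally uniformly in space.*

*(a) Gated networks approximate $\Phi$ if and only if it is affine on transverse fields. In particular, they are universal on scalar inputs, with no exceptional set.*

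*(b) Gated networks that receive $|f|$ as an additional scalar input approximate every such $\Phi$.*

*Proof.* (a) Move the given inputs by all rigid motions whose translation part lies in a large ball, and let $Z$ be the closed convex hull of the result. The spaces $\mathcal N_2$ and $\mathcal N_3$ contain no nonzero compactly supported field, so their families meet $Z$ in at most one point. A family $f_0+\mathcal N_1$ meets $Z$ only if $f_0=0$. Now apply Theorem 11 and Lemma 8.

(b) For a field $f$ and a scalar field $s$, let $f_s(x)$ be the point nearest to $f(x)$ in the ball of radius $|s(x)|$ about $0$. The operator $(f,s)\mapsto\Phi(f_s)$ is continuous and equivariant, and it equals $\Phi f$ when $s=|f|$. A transverse input has $s=0$, and there the operator is constant. So (a) applies. ∎

## 6 Conclusion

In this paper we have characterized the nonlinearities for which 3D Steerable CNNs are universal on generic inputs, and with them the feature orders that universality requires. For gated networks we have found the exact closure. It contains every equivariant operator on scalar volumes, but only the affine ones on incompressible flows. For compactly supported data, one extra input channel removes the defect.

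Our results concern fields on the continuum and give no bounds on width or weights. Higher orders may therefore still improve efficiency. Likewise, a sampled network can escape Lemma 8 through aliasing or boundary effects, which the continuous model does not contain.
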